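\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\shP}{\#\mathrm{P}}
\newcommand{\shPu}{\#\mathrm{P}_1}
\newcommand{\FPu}{\mathrm{FP}_1}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\begin{document}

\title{A Simple Construction of a Colored Noise Gaussian Channel with $\#\mathrm{P}_1$-Complete Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the complexity blowup found by Boche, Grigorescu, Schaefer, and Poor for the band-limited additive colored Gaussian noise (ACGN) channel. For every polynomial time computable bandwidth, we construct a strictly positive, infinitely differentiable, polynomial time computable noise power spectral density (p.s.d.) whose capacity and capacity-achieving p.s.d.\ are both $\shPu$-complete at every rational power above the total noise power. Neither is therefore computable in polynomial time unless $\FPu=\shPu$. The matching $\shPu$ upper bound holds for every strictly positive polynomial time computable noise p.s.d.\ and every rational power at which water pouring covers the whole band. The original proof of the upper bound also uses this coverage, although the original statement omits it. We do not prove that statement without coverage. We prove a bound with a $\shP$ oracle instead, and show that the statement is equivalent to the assertion that all unary languages in $\mathrm{P}^{\shP}$ lie in $\mathrm{P}^{\shPu}$.
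\end{abstract}

\section{Introduction}

The band-limited additive colored Gaussian noise (ACGN) channel is the basic model for communication in frequency-dependent noise. Its capacity and its optimal input power spectral density (p.s.d.) are given by water pouring \cite{shannon,gallager}. The formulas are explicit, but they do not say how long a Turing machine (TM) needs to produce $n$ correct bits.

Boche, Grigorescu, Schaefer, and Poor showed in \cite{bgsp-comp} that a computable noise p.s.d.\ can have a non-computable capacity. In \cite{bgsp}, they turned to strictly positive, polynomial time computable p.s.d.s and related the problem to Valiant's class $\shPu$ of counting problems with unary input \cite{valiant}. Their main results, \cite[Theorems 5 and 8]{bgsp}, have two parts.\footnote{Theorem numbers and comparisons refer to the arXiv version of October 2023.} The first places the capacity and the optimal p.s.d.\ in $\shPu$. The second gives infinitely differentiable noise p.s.d.s for which the optimal p.s.d.\ is $\shPu$-complete and the capacity is not polynomial time computable unless $\FPu=\shPu$.

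The proof in \cite{bgsp} starts from the theorem of Friedman and Ko on the hardness of integration \cite{friedman}, \cite[Theorem 5.32]{ko}. The obstacle is that the capacity involves two integrals of the noise p.s.d.\ $N$, namely $\int N$ and $\int\ln N$, whose hard parts might cancel. That proof therefore compares two rescaled channels, eliminates one integral, and concludes that at least one of the two capacities is hard.

In this paper, we remove the obstacle by symmetry. We choose the noise on the band $[0,B]$ so that
\begin{equation*}
N(f)\,N(B-f)=1.
\end{equation*}
Then $\int\ln N=0$, and once the band is covered, the capacity is just $B\ln L$, where $L$ is the water level. One channel and one identity thus give completeness of both the capacity and the optimal p.s.d., at every rational power above the noise power. We use neither the Friedman--Ko theorem nor any other completeness result.

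The supporting ideas are known, and we prove what we need of them. Encoding witnesses by smooth bumps and evaluating Riemann sums by counting are due to Friedman and Ko \cite{friedman,ko}. Counting the words of each length in a polynomial time language is a standard way to represent $\shPu$ \cite{bertoni,gor}. Our universal language is a variant of the clocked universal machine in \cite[Lemma 3.8]{beame}; see also \cite{valiant,kuzelka}. Our bump is normalized like the window of the Meyer wavelet \cite{daubechies}.

One qualification is needed. The upper bound in \cite{bgsp} is stated for all rational powers above the noise power, but it is derived from formulas that require the water to cover the band. The former condition does not imply the latter. We prove the $\shPu$ bound under coverage, and a bound with a $\shP$ oracle for all positive rational powers. We also show that the bound as printed is equivalent to an inclusion between counting classes which, to our knowledge, is unresolved.

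Section~\ref{sec:channel} recalls water pouring, Section~\ref{sec:problem} states the questions, and Section~\ref{sec:framework} fixes the model of computation. Section~\ref{sec:main} contains the main theorem and its entire proof, and Section~\ref{sec:discussion} concludes. The appendix proves the equivalence just mentioned and is not needed for the main theorem.

\section{Band-Limited Gaussian Channels}
\label{sec:channel}

The channel output is $y(t)=x(t)+z(t)$. The input $x$ is limited to the band $[0,B]$ and has power at most $P$. The noise $z$ is stationary, Gaussian, and of zero mean, with p.s.d.\ $N$. We use the normalization of \cite{bgsp} and write $[a]_+=\max\{a,0\}$.

\begin{thm}[\cite{shannon,gallager}]\label{thm:shannon}
Let $N$ be continuous and strictly positive on $[0,B]$, and let $P>0$. Put
\begin{equation*}
W(\lambda)=\int_0^B[\lambda-N(f)]_+\,df,
\end{equation*}
and let $L$ be the unique solution of $W(L)=P$. The capacity-achieving p.s.d.\ is $P_x^*(P,f)=[L-N(f)]_+$, and the capacity is
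\begin{equation}\label{eq:cap}
C(P,N)=\int_0^B\ln\frac{\max\{L,N(f)\}}{N(f)}\,df.
\end{equation}
\end{thm}

\section{Problem Formulation}
\label{sec:problem}

Let $\bar N=\frac1B\int_0^BN(f)\,df$. We say that $P$ \emph{covers the band} if $L\geq\max N$, or equivalently if
\begin{equation}\label{eq:cover}
P\geq B(\max N-\bar N).
\end{equation}
In this case Theorem~\ref{thm:shannon} gives
\begin{equation}\label{eq:full}
\begin{gathered}
L=\frac PB+\bar N,\qquad P_x^*(P,f)=L-N(f),\\
C(P,N)=B\ln L-\int_0^B\ln N(f)\,df.
\end{gathered}
\end{equation}

\begin{rem}\label{rem:gap}
The proofs in \cite{bgsp} use \eqref{eq:full} under the hypothesis $P>\bar NB$. This hypothesis implies \eqref{eq:cover} when $\max N\leq2\bar N$, but not in general. For $B=4$, $P=9$, and $N(f)=\max\{1,6f-17\}$ we have $\bar NB=7<P$, while \eqref{eq:full} would give $P_x^*(P,4)=-3$.
\end{rem}

Fix $B$, $N$, and $P$, all of low complexity. The questions of \cite{bgsp} concern the running time as a function of the precision.

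\emph{Question 1}: How hard is it to compute $n$ bits of $P_x^*(P,f)$?

\emph{Question 2}: How hard is it to compute $n$ bits of $C(P,N)$?

\section{Computability and Complexity Framework}
\label{sec:framework}

\subsection{Complexity of Real Numbers and Functions}

\begin{defn}\label{def:poly}
A real number is \emph{polynomial time computable} if a polynomial time TM, on input $0^n$, outputs a rational within $2^{-n}$ of it. A function $g\colon[0,1]\to\R$ is \emph{polynomial time computable} if
\begin{enumerate}
\item there is a polynomial $q$, called a modulus, such that $|t-t'|\leq2^{-q(n)}$ implies $|g(t)-g(t')|\leq2^{-n}$, and
\item a polynomial time TM, given $0^n$ and a rational $t$, outputs a rational within $2^{-n}$ of $g(t)$.
\end{enumerate}
Functions on other intervals are first rescaled to $[0,1]$.
\end{defn}

This is the usual equivalent form \cite[Chapter 2]{ko} of the oracle definition used in \cite{bgsp}.

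Arithmetic operations, $\max$, $\exp$, $\ln$, and square roots are Lipschitz on bounded ranges, provided that denominators and the arguments of $\ln$ and $\sqrt{\cdot}$ stay away from zero. On such ranges, $O(n)$ terms of the exponential series or of
\begin{equation*}
\ln x=2\sum_{k\geq0}\frac1{2k+1}\Big(\frac{x-1}{x+1}\Big)^{2k+1}
\end{equation*}
give $n$ bits, and $\sqrt x=\exp(\frac12\ln x)$. Hence these \emph{elementary operations} preserve polynomial time computability of numbers and functions, also relative to an oracle.

\subsection{Complexity Classes}

\begin{defn}
A function $F\colon\{0,1\}^*\to\N$ is in $\shP$ if
\begin{equation*}
F(x)=|\{y\in\{0,1\}^{p(|x|)}\colon M\text{ accepts }(x,y)\}|
\end{equation*}
for some polynomial $p$ and some polynomial time TM $M$. Restricting $x$ to $\{0\}^*$, while the witnesses $y$ remain binary, gives $\shPu$. The class $\FPu$ consists of the polynomial time computable functions $\{0\}^*\to\N$.
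\end{defn}

These are classes of integer functions. We make their use for real numbers precise as follows.

\begin{defn}
The computation of $x\in\R$ is \emph{in $\shPu$} if $x$ is polynomial time computable with an oracle for a $\shPu$ function. It is \emph{$\shPu$-complete} if, in addition, every $\shPu$ function can be computed in polynomial time from any oracle that answers $0^n$ with an $O(n)$-bit rational within $2^{-n}$ of $x$.
\end{defn}

Two $\shPu$ oracles can be merged into one by using even and odd input lengths. A $\shPu$-complete number is polynomial time computable if and only if $\FPu=\shPu$.

\subsection{Integration by Counting}

\begin{lem}[cf.\ \cite{friedman,ko}]\label{lem:int}
If $g\colon[0,1]\to\R$ is polynomial time computable, then the computation of $\int_0^1g(t)\,dt$ is in $\shPu$.
\end{lem}

\begin{proof}
After adding an integer, we may assume $g\geq0$. Let $q=q(n)$ be the modulus. Given an integer $0\leq y<2^q$, we can compute in polynomial time an integer $G(y)\geq0$ of $n+O(1)$ bits with $|2^{-n}G(y)-g(2^{-q}y)|\leq2^{-n}$. The number $S$ of integer pairs $(y,z)$ with $0\leq z<G(y)$ is a $\shPu$ function of $0^n$, and $2^{-n-q}S$ is within $2^{1-n}$ of the integral.
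\end{proof}

\section{Complexity Blowup of the Capacity and the Optimal Input}
\label{sec:main}

The main theorem answers both questions at once.

\begin{thm}\label{thm:main}
Let $B>0$ be polynomial time computable, and let $f\in[0,B]$ be rational.
\begin{enumerate}
\item If $N$ is strictly positive and polynomial time computable on $[0,B]$, and the rational power $P>0$ covers the band, then the computations of $P_x^*(P,f)$ and $C(P,N)$ are in $\shPu$.
\item There is a strictly positive, infinitely differentiable, polynomial time computable noise p.s.d.\ $N_*$, depending only on $B$, such that for every rational $P>\bar N_*B$ the computations of $P_x^*(P,f)$ and $C(P,N_*)$ are $\shPu$-complete. In particular, if $\FPu\neq\shPu$, neither number is polynomial time computable.
\end{enumerate}
\end{thm}

\begin{proof}
For the first statement, apply Lemma~\ref{lem:int} to $N(Bt)$ and $\ln N(Bt)$. The rest of \eqref{eq:full} consists of elementary operations. We prove the second statement in three steps.

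\emph{Step 1: A number that stores all counts.}
Let $\langle\cdot\rangle\colon\N^4\to\{3,4,\dots\}$ be the iterated Cantor pairing plus $3$. It is a polynomial bijection and is at least as large as each argument. For $n=\langle i,m,p,T\rangle$ and $0\leq y<2^p$, put the integer $2^n+y$ into a set $A$ if the $i$th TM accepts $(0^m,y)$ within $T$ steps, with $y$ written in $p$ bits. Since $i,m,p,T\leq n$, membership in $A$ is decidable in polynomial time. Define
\begin{equation*}
\nu_n=|A\cap[2^n,2^{n+1})|,\qquad\theta=\sum_{n\geq3}\nu_n4^{-n^2}.
\end{equation*}
Every $F\in\shPu$ satisfies $F(0^m)=\nu_{\langle i,m,p(m),T(m)\rangle}$ for a fixed $i$ and fixed polynomials $p$ and $T$.

In the sum $4^{n^2}\theta$, the terms before $\nu_n$ are multiples of $4^{2n-1}>\nu_n$, and the terms after it add up to at most
\begin{equation*}
\sum_{j\geq1}2^{n+j-4nj-2j^2}\leq\sum_{j\geq1}16^{-j}=\frac1{15}.
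\end{equation*}
So, given $\theta$ to within $4^{-n^2-1}$, we obtain $\nu_n$ by multiplying by $4^{n^2}$, rounding, and reducing modulo $4^{2n-1}$. Hence approximations of $\theta$ yield every $\shPu$ function in polynomial time.

\emph{Step 2: An odd function with mean square $\theta$.}
Let $\rho(u)=e^{-1/u}$ for $u>0$ and $\rho(u)=0$ otherwise. Put
\begin{equation*}
\phi(u)=\frac{\rho(1-u)}{\sqrt{\rho(u)^2+\rho(1-u)^2}},\qquad\psi(u)=\phi(u)\phi(-u).
\end{equation*}
The denominator is at least $e^{-2}$. We have $\phi=1$ for $u\leq0$, $\phi=0$ for $u\geq1$, and $\phi(u)^2+\phi(1-u)^2=1$. Thus $\psi$ is smooth and supported on $[-1,1]$, with $0\leq\psi\leq1$ and $\int\psi^2=1$. Define
\begin{equation*}
h(u)=\sum_{k\in A}2^{-\lfloor\log_2k\rfloor^2}\psi(u-2k),\qquad s(t)=\frac1t\,h\Big(\frac1{|t|}\Big),
\end{equation*}
with $s(0)=0$. The function $s$ is odd, and since the bumps do not overlap,
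\begin{equation}\label{eq:energy}
\int_0^1s(t)^2\,dt=\int_1^\infty h(u)^2\,du=\theta.
\end{equation}

On a bump with $2^n\leq k<2^{n+1}$ we have $u<2^{n+2}$. So for all $a,b\in\N$,
\begin{equation}\label{eq:decay}
u^a|h^{(b)}(u)|\leq2^{a(n+2)-n^2}\max|\psi^{(b)}|,
\end{equation}
which tends to $0$ as $n\to\infty$. On either side of $t=0$, every derivative of $s$ is a finite linear combination of terms $u^ah^{(b)}(u)$ with $u=1/|t|$. Hence $s$ and all its derivatives tend to $0$ at $t=0$, and $s$ is smooth on $[-1,1]$. Taking $a=1$, $b=0$, and $n\geq3$ in \eqref{eq:decay} gives $|s|\leq1/16$.

The function $s$ is also polynomial time computable. Being smooth, it has a linear modulus. At a rational $t\neq0$, only the integer $k$ nearest to $1/(2|t|)$ can contribute, so we need one test of $k\in A$ and one value of $\psi$. Both the length of $k$ and the precision lost to the factor $1/t$ are at most linear in the length of $t$. To obtain $\rho(u)$ to within $2^{-r}$, output $0$ if $u\leq1/r$, and otherwise sum $O(r)$ terms of the exponential series.

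\emph{Step 3: The channel.}
For $\xi\in[0,B]$, write $s=s(2\xi/B-1)$ and set
\begin{equation*}
N_*(\xi)=\big(\sqrt{1+s^2}+s\big)^2.
\end{equation*}
This function is strictly positive, smooth, and polynomial time computable. Replacing $\xi$ by $B-\xi$ changes the sign of $s$, so
\begin{equation*}
N_*(\xi)N_*(B-\xi)=1,\qquad N_*(\xi)+N_*(B-\xi)=2+4s^2.
\end{equation*}
With \eqref{eq:energy}, this gives $\int_0^B\ln N_*=0$ and $\bar N_*=1+2\theta$. Since $N_*\leq(1+2|s|)^2<2\leq2\bar N_*$, every $P>\bar N_*B$ covers the band. The first statement therefore applies, and \eqref{eq:full} becomes
\begin{equation}\label{eq:key}
e^{C(P,N_*)/B}=P_x^*(P,f)+N_*(f)=\frac PB+1+2\theta.
\end{equation}
Each of $C(P,N_*)$ and $P_x^*(P,f)$ thus yields $\theta$ by elementary operations, and Step 1 completes the proof.
\end{proof}

\begin{rem}
The second statement contains the hardness assertions of \cite[Theorems 5, 6, and 8]{bgsp}, with no added hypothesis. For the capacity, \cite[Theorem 8]{bgsp} gives a conditional lower bound at some power, whereas \eqref{eq:key} gives completeness at every rational $P>\bar N_*B$.
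\end{rem}

It remains to consider powers that do not cover the band. Then \eqref{eq:full} fails, and $L$ has to be found by a search.

\begin{thm}\label{thm:allP}
Let $B>0$ and $N\colon[0,B]\to(0,\infty)$ be polynomial time computable. For all rational $P>0$ and $f\in[0,B]$, the numbers $P_x^*(P,f)$ and $C(P,N)$ are polynomial time computable with a $\shP$ oracle.
\end{thm}

\begin{proof}
Fix an integer $\Lambda\geq L$. For rational $\lambda\in[0,\Lambda]$, consider $W(\lambda)$ and the integral \eqref{eq:cap} with $\lambda$ in place of $L$. Both integrands have a modulus independent of $\lambda$. The count in Lemma~\ref{lem:int}, now a $\shP$ function of $(0^n,\lambda)$, therefore approximates these integrals.

Since $W$ is convex with $W(0)=0$ and $W(L)=P$,
\begin{equation*}
|\lambda-L|\leq\frac LP\,|W(\lambda)-P|.
\end{equation*}
Bisect $[0,\Lambda]$, computing $W$ to within $2^{-n}$ at each midpoint $\lambda$. Either this determines the sign of $W(\lambda)-P$ and we halve the interval, or $|W(\lambda)-P|\leq2^{1-n}$ and we stop. After at most $n$ rounds we know $L$ to within $O(2^{-n})$. This suffices, because $[L-N(f)]_+$ and \eqref{eq:cap} are Lipschitz in $L$, with constants $1$ and $B/\min N$.
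\end{proof}

These queries depend on earlier answers and are not unary. The next theorem, proved in the appendix, says exactly what is needed to make them unary.

\begin{thm}\label{thm:equiv}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] For all polynomial time computable $B>0$ and $N\colon[0,B]\to(0,\infty)$ and all rational $P>\bar NB$, the computation of $C(P,N)$ is in $\shPu$.
\item[(b)] The same holds for $P_x^*(P,0)$.
\item[(c)] Every language $\Sigma\subseteq\{0\}^*$ in $\mathrm{P}^{\shP}$ is in $\mathrm{P}^{\shPu}$.
\end{enumerate}
\end{thm}

\begin{rem}
Statements (a) and (b) are the upper bounds of \cite[Theorems 8 and 5]{bgsp}, read literally for strictly positive noise. All the answers that a polynomial time TM can obtain from a $\shPu$ oracle fit into the digits of a single count. So (c) says that, on unary inputs, polynomially many adaptive $\shP$ queries are no stronger than one. We know of no proof of this, and a disproof would give $\mathrm{P}\neq\mathrm{P}^{\shP}$.
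\end{rem}

\section{Discussion}
\label{sec:discussion}

When the band is covered, the capacity depends on the noise only through its arithmetic and geometric means. The reciprocal symmetry fixes the geometric mean at $1$ and leaves the arithmetic mean free to store a $\shPu$-complete sequence. Questions 1 and 2 then become the same question, which is why one construction settles both.

When the band is not covered, locating the water level is a further source of difficulty. By Theorem~\ref{thm:allP} and the appendix, its worst-case complexity over strictly positive polynomial time computable p.s.d.s is that of adaptive counting on unary inputs. The p.s.d.s in the appendix are continuous, and we make no such claim for infinitely differentiable ones.

\appendix

In this appendix we prove Theorem~\ref{thm:equiv}. We build a p.s.d.\ whose water level records the answers to adaptive counting queries. A discrete precedent is Toda's theorem that finding medians is complete for polynomial time with a $\shP$ oracle \cite{toda}.

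\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
The bits of the approximations in Theorem~\ref{thm:allP}, indexed by precision and position, form a unary language in $\mathrm{P}^{\shP}$. Hence (c) implies (a) and (b). For the converses, fix a unary language $\Sigma\in\mathrm{P}^{\shP}$.

\emph{Step 1: The sequence of answers.}
Run the oracle TM for $\Sigma$ on all unary inputs in order of length. Insert idle steps so that a query asked at step $j$ has witnesses of fewer than $j$ bits. A \emph{history} is a tuple $v=(a_1,\dots,a_{j-1})$ of integers with $0\leq a_i<2^i$. Given $v$, replay the run, using $a_i$ as the answer to any query at step $i$. For $0\leq y<2^j$, put $\chi_v(y)=1$ if step $j$ asks a query and $y$ is the numerical value of one of its witnesses, and put $\chi_v(y)=0$ otherwise. This takes time polynomial in $j$, and
\begin{equation*}
F(v):=\sum_y\chi_v(y)<2^j.
\end{equation*}
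Let $v_0$ be empty, and obtain $v_j$ by appending $F(v_{j-1})$ to $v_{j-1}$. These are the histories of the true run. So $\Sigma$ is decidable in polynomial time from any oracle that lets us compute $v_j$ in time polynomial in $j$.

\emph{Step 2: The noise p.s.d.}
Take $B=4$, $P=9$, and $N_0(f)=\max\{1,6f-17\}$. Let $\gamma_0=1$, $\eta_0=6$, and
\begin{equation*}
\gamma_j=\frac{\gamma_{j-1}}{6\cdot2^j},\qquad\eta_j=\frac{\eta_{j-1}\gamma_j}{32}.
\end{equation*}
For $j\geq1$ we have $4^j\gamma_j\leq1/3$ and $2^j\eta_j\leq\eta_{j-1}/4$.

We define polygonal functions $N_j$ and, for each history $v$ of length $j$, a box $R_v$ of width $\gamma_j$, height $\eta_j$, and center $(c_v,x_v)$. The graph of $N_j$ crosses $R_v$ along its rising diagonal. The first box is $[3,4]\times[1,7]$.

To pass from $N_{j-1}$ to $N_j$, consider each $v$ of length $j-1$. Abbreviate $M=2^j$, $\gamma=\gamma_j$, $\eta=\eta_j$, and $c=c_v\in[3,4]$. Replace the left half of the diagonal of $R_v$ by the graph of $x_v-d$, and the right half by the reflection of this graph through the center of $R_v$. To define $d$, split the left half of the base, from left to right, into intervals $I_1,I_2,I_3$ of length $M\gamma$. Then $d$ is the sum of three nonnegative functions.
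\begin{enumerate}
\item The first equals $M\eta$ on $I_1\cup I_2$ and falls linearly to $0$ on $I_3$. Its area is $\frac52M^2\gamma\eta<c\eta/2$.
\item The second is a right triangle whose vertical side, of height $\eta_{j-1}/2-M\eta$, stands at the left end of $I_1$. Its width is chosen to bring the area so far to $c\eta/2$. This width is at most $16\eta/\eta_{j-1}=\gamma/2$.
\item For the third, cut $I_2$ into $M^2$ equal slots indexed by $0\leq y,z<M$. On slot $(y,z)$ erect an isosceles triangle of area
\begin{equation*}
\eta\,\chi_v(y)\big(c/M-\gamma\,\chi_v(z)\mathbf 1_{z\leq y}\big).
\end{equation*}
Its height is at most $8\eta/\gamma=\eta_{j-1}/4$.
\end{enumerate}
The new graph stays in $R_v$ and joins the same corners. The total area under $d$ is $Q(F(v))$, where
\begin{equation*}
Q(a)=\eta\big((a+\tfrac12)c-\tfrac12a(a+1)\gamma\big).
\end{equation*}
Cut the segment over $I_3$ into $M$ equal pieces. These are the diagonals of the boxes $R_{va}$, $0\leq a<M$, with centers $(c-(a+\frac12)\gamma,\;x_v-(a+\frac12)\eta)$.

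The $N_j$ converge to a continuous $N$ with $1\leq N\leq7$ and $|N-N_j|\leq\eta_j$. Since $\log(1/\eta_j)=O(j^3)$, the vertices of $N_j$ are rational with polynomially many bits, and its slopes are at most $2^{\mathrm{poly}(j)}$ in absolute value. We can evaluate $N_j$ at a rational point by descending through at most $j$ boxes. Hence $N$ is polynomial time computable. By the point symmetry, no replacement changes the integral over the base of its box. In particular, $\bar NB=7<P$.

\emph{Step 3: The water level.}
Let $w_v$ be the integral of $x_v-N$ from $0$ to the left edge of $R_v$. Then $w_{v_0}=9$. In computing $w_{va}$ we may replace $N$ by $N_j$, which gives
\begin{align*}
w_{va}&=w_v+Q(F(v))-\tfrac12(a+1)^2\gamma\eta\\
&\qquad-(a+\tfrac12)\eta\,\big(c-(a+1)\gamma\big)\\
&=w_v+Q(F(v))-Q(a).
\end{align*}
Thus $w_{v_j}=9$ for all $j$.

By induction, the graph to the left of any box lies no higher than its bottom, and the graph to the right lies no lower than its top. The boxes $R_{v_j}$ shrink to a point, and the height $\lambda$ of this point therefore satisfies $W(\lambda)=\lim_jw_{v_j}=9$. So $\lambda=L$. Since the point lies in $R_{v_{j+1}}$,
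\begin{equation}\label{eq:near}
|L-x_{v_j}|\leq2^{j+1}\eta_{j+1}\leq\eta_j/4.
\end{equation}
Given $v_{j-1}$, the candidates for $x_{v_j}$ are spaced $\eta_j$ apart. An approximation of $L$ to within $\eta_j/8$ therefore gives $v_j$ by rounding. As $P_x^*(9,0)=L-1$, statement (b) implies (c).

\emph{Step 4: The capacity.}
For each $v$ of length $j-1$, let $J_v$ be the rightmost subinterval of $I_1$ of length $\gamma_j$. On $J_v$, the function $N$ has the constant value $x_v-2^j\eta_j$. Multiply it there by $1+\delta_j\zeta$, where $\delta_j=\eta_j/28$ and $\zeta$ is the polygon with values $0,1,0,-1,0$ at equally spaced points. Doing this for all $v$ gives a strictly positive $N'$ with $\int N'=7$. It is polynomial time computable for the same reason as $N$.

On $J_v$ the change has mean zero and size at most $\eta_j/4$. If $R_v$ equals $R_{v_{j-1}}$ or lies to its left, then $N\leq L-\eta_j/4$ on $J_v$, by \eqref{eq:near} and the ordering of the boxes. Otherwise $N\geq L+\eta_{j-1}/4$ on $J_v$. Hence $N'$ has the same water level $L$, and \eqref{eq:cap} gives
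\begin{equation*}
C(9,N')-C(9,N)=\sum_{j\geq1}r_j\kappa_j.
\end{equation*}
Here $r_j$ is the rank of $v_{j-1}$ among the histories of its length, in decreasing lexicographic order, and
\begin{equation*}
\kappa_j=-\frac{\gamma_j}2\int_{-1}^1\ln(1+\delta_jt)\,dt=\gamma_j\sum_{k\geq1}\frac{\delta_j^{2k}}{2k(2k+1)}.
\end{equation*}
The series gives $n$ bits of $\kappa_j$ in time polynomial in $n$ and $j$, and it shows that $\gamma_j\delta_j^2/6\leq\kappa_j\leq\gamma_j\delta_j^2$. Since $r_i\leq1/\gamma_{i-1}$ and $\delta_{i+1}=\delta_i\gamma_{i+1}/32$,
\begin{equation*}
\sum_{i>j}r_i\kappa_i\leq\sum_{i>j}\delta_i^2\leq2\delta_{j+1}^2<\kappa_j/4.
\end{equation*}
So the integers $r_1,\dots,r_j$ can be recovered in turn from polynomially many bits of the two capacities: subtract the known terms, divide by the next $\kappa_i$, and round. The rank $r_j$ gives $v_{j-1}$ in polynomial time. Hence (a) implies (c).
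\end{proof}

\end{document}
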